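\documentclass[aps,pra,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Minimum time to a uniform qubit superposition from the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A qubit with constant detuning and no relaxation is driven by one transverse field, whose value lies between zero and a fixed maximum. Evangelakos, Paspalakis and Stefanatos identified the pulse sequences that take it in minimum time from an energy eigenstate to a uniform superposition with free relative phase. For weak fields, their selection among the candidates rests on a numerical comparison. We give a short analytic proof of their result, valid for every positive ratio of maximum amplitude to detuning, and we determine all optimal controls. By the triangle inequality on the Bloch sphere, the minimum time is a superadditive function of the target polar angle. The proposed sequences attain the resulting lower bound, so optimality has to be checked only for one On pulse and for one On-Off-On block.
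\end{abstract}

\maketitle

\section{Introduction}

Decoherence limits the time available for any operation on a qubit, so it is natural to ask how fast a bounded field can prepare a given state. The question is nontrivial already for a fixed level splitting and a single transverse control. If the control is weak compared with the splitting, a constant pulse transfers little population, and the field must be switched repeatedly.

The usual tool is Pontryagin's Maximum Principle \cite{Pontryagin}. For a control of either sign, it has been applied to time-optimal rotations \cite{BoscainChitour}, to state transfer \cite{BoscainMason,Hegerfeldt} and, more recently, to single-qubit gates \cite{Lin,Reparaz}. A nonnegative control appears in the charging of a two-level quantum battery, for which On-Off sequences were optimized numerically in Ref.~\cite{Mazzoncini}. The principle gives only necessary conditions, and finding the fastest among the controls that satisfy them is often the harder task.

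Evangelakos, Paspalakis and Stefanatos \cite{EPS} studied the transfer from the north pole of the Bloch sphere to the equator, with detuning $\Delta>0$ and control in $[0,\Omega_0]$. Their answer depends on $r=\Omega_0/\Delta$. For $r\geq1$ one On pulse is optimal. For
\begin{equation}
\label{range}
\tan\frac{\pi}{4(n+1)}\leq r<\tan\frac{\pi}{4n},\qquad n=1,2,\ldots,
\end{equation}
the optimal sequence has $n+1$ On pulses separated by $n$ Off pulses. If $r\geq\sin(\pi/4n)$ it is \emph{complementary}, meaning that the two outer On pulses together last as long as an inner one. Otherwise it is \emph{symmetric}, with equal outer pulses. They obtain this by integrating the switching function along the sequence, computing the total propagators of both families, and comparing durations. The two families are compared analytically for $n=1$ and numerically for $n\geq2$. A further candidate, with $n+1$ Off pulses, is discarded on numerical and asymptotic grounds. We know of no other proof.

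Here we prove this result for all $r>0$ without comparing the families. The minimum time is superadditive in the target polar angle. A complementary sequence is one On-Off-On block repeated $n$ times, and a symmetric sequence is such a repetition followed by one more On pulse. Each of these pieces is optimal for its own angle, and the angles add exactly. The whole sequence is therefore optimal, and the case of equality shows that there are no other optimal controls.

The sequences and thresholds are due to Ref.~\cite{EPS}, as is the observation that a complementary sequence is a rotation about an equatorial axis. The switching analysis of Sec.~\ref{sec:strong} is a reduced form of that in Refs.~\cite{BoscainChitour,BoscainMason,EPS}, and we prove the part that we need. The triangle inequality between states is familiar from geometric speed limits \cite{Anandan} and from lower bounds for quantum search \cite{BBBV}, and speed limits were summed over the stages of a known protocol in Ref.~\cite{Poggi}. Our contribution is the decomposition that makes this inequality sharp for the present problem.

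Section~\ref{sec:problem} states the problem and proves superadditivity. Sections~\ref{sec:strong} and \ref{sec:weak} treat $\Omega_0\geq\Delta$ and $\Omega_0<\Delta$, and the complete theorem is collected in Sec.~\ref{sec:synthesis}. Examples follow in Sec.~\ref{sec:examples} and conclusions in Sec.~\ref{sec:conclusion}.

\section{The control problem and a lower bound}
\label{sec:problem}

The Hamiltonian is
\begin{equation}
H(t)=\frac{\hbar}{2}\left[\Delta\sigma_z+\Omega(t)\sigma_x\right],\qquad 0\leq\Omega(t)\leq\Omega_0 .
\end{equation}
We measure time in units of $1/\Delta$ and put
\begin{equation}
u=\frac{\Omega}{\Delta},\qquad \beta=\arctan r,\qquad \omega=\sqrt{1+r^2}=\frac{1}{\cos\beta}.
\end{equation}
A control is a measurable function $u$ on a bounded time interval with values in $[0,r]$. Controls that agree almost everywhere are identified. The Bloch vector $\vec p=(x,y,z)$ obeys
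\begin{equation}
\label{bloch}
\dot{\vec p}=(u\hat x+\hat z)\times\vec p ,
\end{equation}
with $\vec p(0)=\hat z$. The uniform superpositions form the equator $z=0$, and we seek the least time $t_f$ in which it can be reached.

The propagator $U\in SU(2)$ of a control acts on the sphere as a rotation. We call the angle $\vartheta(U)\in[0,\pi]$ between $\hat z$ and $U\hat z$ the \emph{tilt} of $U$, or of the control. In terms of matrix elements,
\begin{equation}
\cos\frac{\vartheta(U)}{2}=|U_{11}|,\qquad \sin\frac{\vartheta(U)}{2}=|U_{21}| .
\end{equation}
Rotations preserve angles, so the triangle inequality for the points $\hat z$, $V\hat z$ and $VU\hat z$ reads
\begin{equation}
\label{triangle}
\vartheta(VU)\leq\vartheta(V)+\vartheta(U).
\end{equation}

For $0<a\leq\pi/2$, let $T(a)$ be the infimum of the durations of controls with tilt at least $a$, so that $t_f=T(\pi/2)$. A control attaining it is called \emph{$a$-optimal}. By continuity, its trajectory has polar angle exactly $a$ at the final time and less than $a$ before. Such a control exists whenever $T(a)<\infty$, by the standard compactness argument \cite{Filippov}. Indeed, extend a minimizing sequence by zero to a common interval. Along a subsequence the controls converge weakly in $L^2$ and the trajectories uniformly, and the integral form of Eq.~(\ref{bloch}) passes to the limit.

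Now let $a=a_1+\cdots+a_k$ with all $a_j>0$. Take any control with tilt at least $a$, and cut it when the polar angle first equals $a_1$. By Eq.~(\ref{triangle}) the remainder, regarded as a control in its own right, has tilt at least $a-a_1$. Repeating this step gives $k$ consecutive pieces with tilts at least $a_1,\ldots,a_k$. Hence
\begin{equation}
\label{super}
T(a)\geq T(a_1)+\cdots+T(a_k).
\end{equation}
If both sides are finite and equal, then the $j$th piece of any $a$-optimal control is $a_j$-optimal. Moreover, two adjacent pieces together have tilt exactly $a_j+a_{j+1}$, since otherwise Eq.~(\ref{triangle}) would make the total tilt less than $a$.

\section{Form of the optimal controls and solution for $\Omega_0\geq\Delta$}
\label{sec:strong}

An On pulse is an interval with $u=r$, and an Off pulse is one with $u=0$. We first show that \emph{for $0<a\leq\pi/2$, every $a$-optimal control is a finite alternating sequence of pulses that begins and ends with On. Its Off pulses, and its inner On pulses (those between two Off pulses), have durations}
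\begin{equation}
\label{structure}
t_{\rm off}=\pi,\qquad t_{\rm on}\geq\pi/\omega .
\end{equation}

Let $u$ be $a$-optimal on $[0,T]$. It minimizes $z(T)$ among the controls on $[0,T]$, because a trajectory ending below the level $\cos a$ would cross that level earlier. Let $\vec\lambda$ solve Eq.~(\ref{bloch}) with $\vec\lambda(T)=\hat z$, and put $\vec\phi=\vec\lambda\times\vec p$. For another control $v$ and $0\leq\epsilon\leq1$, the trajectory $\vec p_\epsilon$ of $u+\epsilon(v-u)$ satisfies
\[
\frac{d}{dt}(\vec\lambda\cdot\vec p_\epsilon)=\epsilon(v-u)\,\vec\lambda\cdot(\hat x\times\vec p_\epsilon).
\]
Integration gives
\[
0\leq z_\epsilon(T)-z(T)=-\epsilon\int_0^T(v-u)\phi_x\,dt+O(\epsilon^2).
\]
Since $v$ is arbitrary, $u=r$ where $\phi_x>0$ and $u=0$ where $\phi_x<0$. This is all we need of the Maximum Principle.

The vector $\vec\phi$ also solves Eq.~(\ref{bloch}), that is,
\begin{equation}
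\label{phi}
\dot\phi_x=-\phi_y,\qquad \dot\phi_y=\phi_x-u\phi_z,\qquad \dot\phi_z=u\phi_y .
\end{equation}
It has length $\sin a>0$, and $\phi_z(0)=\phi_z(T)=0$. At a common zero of $\phi_x$ and $\dot\phi_x$ it would be parallel to $\hat z$. This is impossible at $t=T$. It is also impossible earlier, because $\vec\phi\perp\vec p$ and $z>\cos a\geq0$. The $C^1$ function $\phi_x$ thus has only simple zeros, hence finitely many, and $u$ is a finite alternating sequence. An Off pulse at either end could be deleted without changing the tilt, so there is none.

The quantity $h=\phi_z+u\phi_x$ is constant during each pulse and continuous at the switchings, where $\phi_x=0$. Thus $h=r\phi_x(0)\geq0$ throughout, and Eq.~(\ref{phi}) gives
\begin{equation}
\ddot\phi_x+(1+u^2)\phi_x=uh .
\end{equation}
Count time from a switching. During an Off pulse $\phi_x$ is a nonzero multiple of $\sin t$, so the pulse lasts $\pi$. During an On pulse $\phi_x=c\sin\omega t+rh(1-\cos\omega t)/\omega^2$ with $c>0$, which is positive for $0<t<\pi/\omega$. This proves Eq.~(\ref{structure}).

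We describe an On pulse of duration $t$ by its \emph{angle} $\gamma=\omega t$. Its propagator is
\begin{equation}
\label{on}
U(\gamma)=\begin{pmatrix}A_\gamma&C_\gamma\\ C_\gamma&A_\gamma^*\end{pmatrix},\quad
\begin{aligned}
A_\gamma&=\cos\tfrac{\gamma}{2}-i\cos\beta\sin\tfrac{\gamma}{2},\\
C_\gamma&=-i\sin\beta\sin\tfrac{\gamma}{2}.
\end{aligned}
\end{equation}
Its tilt never exceeds $2\beta$. For $0\leq d\leq\pi/2$, the tilt $\delta$ of $U(2d)$ is given by
\begin{equation}
\label{delta}
\sin\frac{\delta}{2}=\sin\beta\sin d ,
\end{equation}
and increases strictly from $0$ to $2\beta$. This pulse lasts $2d/\omega<\pi$, which is less than a single Off pulse in Eq.~(\ref{structure}). Consequently, \emph{if $0<\delta\leq\pi/2$, the On pulse of angle $2d$ is the only $\delta$-optimal control, and}
\begin{equation}
\label{Tdelta}
T(\delta)=2d/\omega .
\end{equation}

For $r\geq1$ we have $2\beta\geq\pi/2$ and may take $\delta=\pi/2$. The only optimal control is then a single On pulse, with
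\begin{equation}
\label{strong}
t_f=\frac{2}{\omega}\arcsin\frac{\omega}{\sqrt2\,r}.
\end{equation}

\section{Solution for $\Omega_0<\Delta$}
\label{sec:weak}

From now on $r<1$. We need one more elementary piece. Consider an On pulse of angle $s=\mu+\kappa$, an Off pulse of duration $\pi$, and an On pulse of angle $f=\mu-\kappa$, where $|\kappa|\leq\mu$. The propagator $W(\mu,\kappa)=U(f)(-i\sigma_z)U(s)$ has first column $-i(A_fA_s-C_fC_s,\;C_fA_s-A_f^*C_s)$. Substitution of Eq.~(\ref{on}) gives
\begin{subequations}
\label{W}
\begin{align}
-W_{11}&=\cos\beta\sin\mu+i\cos^2\!\beta\,(\cos\mu+r^2\cos\kappa),\label{W11}\\
-W_{21}&=-\sin\beta\left[\sin\kappa+i\cos\beta\,(\cos\kappa-\cos\mu)\right].
\end{align}
\end{subequations}
The real part of $W_{11}$ depends only on the total duration. To get a large tilt, we make the imaginary part vanish. For $0\leq d\leq\pi/2$, define $m\in[\pi/2,\pi)$ by
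\begin{equation}
\label{m}
\cos m=-r^2\cos d .
\end{equation}
We call the two sequences $W_\pm=W(m,\pm d)$ \emph{blocks}. Both have duration
\begin{equation}
\tau=\pi+2m/\omega .
\end{equation}

Write $A_{2d}=e^{-i\chi}\cos(\delta/2)$, where $\chi\in[0,\pi/2]$ vanishes only for $d=0$. Since $\cos d-\cos m=\omega^2\cos d$, Eq.~(\ref{W}) shows that the first column of $-W_\pm$ is
\[
\left(\cos\beta\sin m,\;-ire^{\mp i\chi}\cos\tfrac{\delta}{2}\right).
\]
The two blocks therefore have the same tilt $\alpha$, with
\begin{equation}
\label{alpha}
\cos\frac{\alpha}{2}=\cos\beta\sin m,\qquad \sin\frac{\alpha}{2}=r\cos\frac{\delta}{2}.
\end{equation}
As $d$ goes from $0$ to $\pi/2$, $\alpha$ decreases strictly from $2\arcsin r$ to $2\beta$. Put $X_\theta=e^{-i\theta\sigma_x/2}$ and $Z=e^{-i\chi\sigma_z/2}$. An $SU(2)$ matrix is determined by its first column, so
\begin{equation}
\label{euler}
U(2d)=ZX_\delta Z,\qquad W_\pm=-Z^{\mp1}X_\alpha Z^{\pm1}.
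\end{equation}
Note that powers of $Z$ at either end of a product do not affect its tilt.

We now show that \emph{if $d<\pi/2$ and $\alpha\leq\pi/2$, the $\alpha$-optimal controls are exactly the blocks $W_\pm$, and}
\begin{equation}
\label{Talpha}
T(\alpha)=\tau .
\end{equation}
The blocks give $T(\alpha)\leq\tau$. An $\alpha$-optimal control has at least one Off pulse, because $\alpha>2\beta$. With two or more, it would last at least $2\pi+\pi/\omega>\pi+2\pi/\omega>\tau$, by Eq.~(\ref{structure}). Hence it is a sequence $W(\mu,\kappa)$ with $|\kappa|\leq\mu\leq m$.

If $\mu\leq\pi/2$, then $\cos\kappa\geq\cos\mu\geq0$, and the imaginary part in Eq.~(\ref{W11}) is at least $\cos\mu$. This gives $|W_{11}|\geq\cos\beta$, contradicting $\alpha>2\beta$. Thus $\pi/2<\mu\leq m<\pi$, and
\[
\cos\frac{\alpha}{2}=|W_{11}|\geq\cos\beta\sin\mu\geq\cos\beta\sin m=\cos\frac{\alpha}{2}.
\]
Both inequalities are equalities. The second gives $\mu=m$. The first then gives $\cos\kappa=\cos d$, so $\kappa=\pm d$, as claimed.

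In the rest of this section, $n$ is the integer fixed by Eq.~(\ref{range}). Equivalently,
\begin{equation}
\label{nbeta}
2n\beta<\pi/2\leq2(n+1)\beta .
\end{equation}

\subsection{The complementary sequences}

Suppose that $r\geq\sin(\pi/4n)$. Then $2\beta<\pi/2n\leq2\arcsin r$, so exactly one $d\in[0,\pi/2)$ gives $\alpha=\pi/2n$. By Eq.~(\ref{euler}),
\begin{equation}
W_\pm^{\,n}=(-1)^nZ^{\mp1}X_{n\alpha}Z^{\pm1}
\end{equation}
has tilt $\pi/2$. Either block, repeated $n$ times, thus reaches the equator in time $n\tau$. On the other hand, Eqs.~(\ref{super}) and (\ref{Talpha}) give $T(\pi/2)\geq nT(\alpha)=n\tau$. Both sequences are therefore optimal, and
\begin{equation}
\label{Tc}
t_f=n\left(\pi+\frac{2m}{\omega}\right).
\end{equation}
Adjacent On pulses of consecutive blocks merge into inner pulses of angle $2m$. The outer angles are $m+d$ and $m-d$, in either order.

\subsection{The symmetric sequence}

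Suppose that $r<\sin(\pi/4n)$. Follow $n$ copies of $W_+$ by an On pulse of angle $2d$. The inner On pulses again have angle $2m$, and now both outer ones have angle $m+d$. By Eq.~(\ref{euler}), the propagator is
\begin{equation}
U(2d)\,W_+^{\,n}=(-1)^nZX_{n\alpha+\delta}Z .
\end{equation}
By Eq.~(\ref{alpha}), the sequence ends on the equator if
\begin{equation}
\label{F}
F(\delta):=2n\arcsin\left(r\cos\frac{\delta}{2}\right)+\delta=\frac{\pi}{2}.
\end{equation}
We have $F(0)<\pi/2\leq F(2\beta)=2(n+1)\beta$. Also, on $[0,\pi/2]$,
\[
F'(\delta)=1-\frac{nr\sin(\delta/2)}{\sqrt{1-r^2\cos^2(\delta/2)}}\geq1-nr>0 ,
\]
since $r<\tan(\pi/4n)\leq1/n$ by convexity of the tangent. So Eq.~(\ref{F}) has exactly one root in $[0,\pi/2]$. It lies in $(0,2\beta]$ and determines $d\in(0,\pi/2]$.

If $d<\pi/2$, Eqs.~(\ref{super}), (\ref{Tdelta}) and (\ref{Talpha}) give
\[
T(\pi/2)\geq nT(\alpha)+T(\delta)=n\tau+2d/\omega .
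\]
The right side is the duration of the sequence. It is therefore optimal, and
\begin{equation}
\label{Ts}
t_f=n\left(\pi+\frac{2m}{\omega}\right)+\frac{2d}{\omega}.
\end{equation}

The value $d=\pi/2$ occurs only at the left endpoint of the range (\ref{range}), where $2(n+1)\beta=\pi/2$. The sequence then has $n+1$ On pulses of angle $\pi$ and lasts $n\pi+(n+1)\pi/\omega$. By Eq.~(\ref{structure}), an optimal control with more than $n$ Off pulses would last at least $(n+1)\pi+n\pi/\omega$, which is longer. An optimal control thus has at most $n+1$ On pulses, each of tilt at most $2\beta$. By Eq.~(\ref{triangle}) it has exactly $n+1$, each of tilt $2\beta$ and hence of angle at least $\pi$. So Eq.~(\ref{Ts}) holds here too, and the symmetric sequence is the only optimal control.

\subsection{Synthesis and uniqueness}
\label{sec:synthesis}

It remains to exclude other optimal controls away from that endpoint. In both cases we found equality in Eq.~(\ref{super}). Every optimal control therefore consists of $n$ blocks, each equal to $W_+$ or $W_-$, followed in the symmetric case by the pulse $U(2d)$, and the tilts of adjacent pieces add exactly.

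If $d=0$, the two blocks coincide. If $d>0$, then up to signs and outer powers of $Z$, each of the products $W_+W_-$, $W_-W_+$ and $U(2d)W_-$ has the form $X_\theta Z^{\pm2}X_\alpha$, with $\theta=\alpha$ or $\theta=\delta$. By the spherical law of cosines its tilt satisfies
\[
\cos\vartheta=\cos\theta\cos\alpha-\sin\theta\sin\alpha\cos2\chi>\cos(\theta+\alpha).
\]
None of these three products can occur, and only the sequences already constructed remain. We have proved the following statement, in which Eq.~(\ref{F}) is rewritten using $\delta=\pi/2-n\alpha$.

\medskip
\noindent\textbf{Theorem.} \emph{Let $r=\Omega_0/\Delta>0$ and $\omega=\sqrt{1+r^2}$, with time in units of $1/\Delta$. Among all measurable controls $0\leq\Omega(t)\leq\Omega_0$, those that bring the north pole to the equator in minimum time are the following.}

\emph{For $r\geq1$, the only one is the On pulse of duration (\ref{strong}).}

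\emph{For $r<1$, let $n$ be given by Eq.~(\ref{range}). If $r\geq\sin(\pi/4n)$, put $\alpha=\pi/2n$. Otherwise let $\alpha$ be the unique root in $(0,\pi/2n)$ of}
\begin{equation}
\label{root}
\sin\frac{\alpha}{2}=r\cos\left(\frac{\pi}{4}-\frac{n\alpha}{2}\right).
\end{equation}
\emph{In both cases put}
\begin{equation}
\label{md}
m=\pi-\arcsin\left(\omega\cos\frac{\alpha}{2}\right),\quad d=\arccos\frac{-\cos m}{r^2}.
\end{equation}
\emph{An optimal control has $n+1$ On pulses, separated by $n$ Off pulses of duration $\pi$, and its inner On pulses last $2m/\omega$.}
\begin{enumerate}
\item[(i)] \emph{If $r\geq\sin(\pi/4n)$, the outer On pulses last $(m+d)/\omega$ and $(m-d)/\omega$. Both orders are optimal, and $t_f$ is given by Eq.~(\ref{Tc}).}
\item[(ii)] \emph{If $r<\sin(\pi/4n)$, both outer On pulses last $(m+d)/\omega$, and $t_f$ is given by Eq.~(\ref{Ts}).}
\end{enumerate}

Both cases occur for every $n$. Indeed, $\sin(\pi/4n)<\tan(\pi/4n)$, while at the left endpoint of the range (\ref{range}) the bound $F'>0$ gives $2n\arcsin r=F(0)<F(2\beta)=\pi/2$. At $r=\sin(\pi/4n)$ we have $d=0$, and the two types coincide.

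These are the sequences of Ref.~\cite{EPS}, which are written there in terms of the first angle $\tilde s=m\pm d$ and the inner angle $\tilde t_{\rm on}=2m$. Substituting $\cos d=\cos(\tilde s-m)$ in Eq.~(\ref{m}) gives their switching relation
\begin{equation}
\tilde t_{\rm on}=\pi+2\arctan\frac{r^2\sin\tilde s}{1+r^2\cos\tilde s}.
\end{equation}
In case (i), Eq.~(\ref{md}) reproduces their closed-form durations. In case (ii), their transcendental equation says that a symmetric sequence obeying this relation ends on the equator, and Eq.~(\ref{root}) supplies the optimal solution.

\section{Examples}
\label{sec:examples}

Table~\ref{tab} evaluates the theorem at four of the ratios illustrated in Ref.~\cite{EPS}. For $n=1$, Eq.~(\ref{root}) reduces to $\tan(\alpha/2)=r/(\sqrt2-r)$. For $r=0.35$ we have $n=2$, $\alpha\approx0.713$ and $\delta\approx0.144$. Any control that reaches the equator then splits into two pieces of tilt $\alpha$, each lasting at least $\tau\approx6.333$, and a remainder lasting at least $2d/\omega\approx0.416$. The symmetric sequence meets all three bounds at once.

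\begin{table}[h]
\caption{Angles of the On pulses and minimum time, in units of $1/\Delta$. In the complementary rows the first and last angles may be exchanged.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{cclcccc}
$r$ & $n$ & Type & First & Inner & Last & $t_f$\\
\hline
0.85 & 1 & complementary & 2.982 & none & 0.923 & 6.117\\
0.55 & 1 & symmetric & 2.311 & none & 2.311 & 7.192\\
0.40 & 2 & complementary & 2.571 & 3.341 & 0.770 & 12.487\\
0.35 & 2 & symmetric & 1.911 & 3.381 & 1.911 & 13.082
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Conclusion and outlook}
\label{sec:conclusion}

For a closed qubit with fixed detuning and one bounded nonnegative transverse control, we have proved that the sequences of Evangelakos, Paspalakis and Stefanatos are exactly the fastest controls from the north pole to the equator. Superadditivity reduces a sequence of any length to pieces with at most one Off pulse, and the single matrix product (\ref{W}) settles those pieces.

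The proof applies without change to any target polar angle $0<a\leq\pi/2$, with the thresholds $\tan(\pi/4n)$ and $\sin(\pi/4n)$ replaced by $\tan(a/2n)$ and $\sin(a/2n)$. Inequality (\ref{super}) also holds for controls of either sign, since it uses only that the system is autonomous and acts by rotations. It would be interesting to know how far it can replace the numerical selection of candidates in that setting \cite{BoscainMason,Lin}.

\begin{thebibliography}{99}

\bibitem{Pontryagin} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes} (Interscience, New York, 1962).

\bibitem{BoscainChitour} U. Boscain and Y. Chitour, Time-optimal synthesis for left-invariant control systems on SO(3), SIAM J. Control Optim. \textbf{44}, 111 (2005), arXiv:math/0502483.

\bibitem{BoscainMason} U. Boscain and P. Mason, Time minimal trajectories for a spin 1/2 particle in a magnetic field, J. Math. Phys. \textbf{47}, 062101 (2006), arXiv:quant-ph/0512074.

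\bibitem{Hegerfeldt} G. C. Hegerfeldt, Driving at the quantum speed limit: Optimal control of a two-level system, Phys. Rev. Lett. \textbf{111}, 260501 (2013), arXiv:1305.6403.

\bibitem{Lin} C. Lin \emph{et al.}, Time-optimal single-scalar control on a qubit of unitary dynamics, Phys. Rev. A \textbf{111}, 042602 (2025), arXiv:2504.01785.

\bibitem{Reparaz} V. Reparaz, S. Ferreyra, M. J. S\'anchez, D. Dom\'inguez, and L. Tosi, Time-optimal quantum gates with bang-bang control in multilevel systems, arXiv:2608.16702 (2026).

\bibitem{Mazzoncini} F. Mazzoncini, V. Cavina, G. M. Andolina, P. A. Erdman, and V. Giovannetti, Optimal control methods for quantum batteries, Phys. Rev. A \textbf{107}, 032218 (2023), arXiv:2210.04028.

\bibitem{EPS} V. Evangelakos, E. Paspalakis, and D. Stefanatos, Minimum-time generation of a uniform superposition in a qubit with only transverse field control, Phys. Rev. A \textbf{108}, 062425 (2023), arXiv:2312.16744.

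\bibitem{Anandan} J. Anandan and Y. Aharonov, Geometry of quantum evolution, Phys. Rev. Lett. \textbf{65}, 1697 (1990).

\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. \textbf{26}, 1510 (1997).

\bibitem{Poggi} P. M. Poggi, F. C. Lombardo, and D. A. Wisniacki, Quantum speed limit and optimal evolution time in a two-level system, EPL \textbf{104}, 40005 (2013), arXiv:1308.1709.

\bibitem{Filippov} A. F. Filippov, On certain questions in the theory of optimal control, J. SIAM Control Ser. A \textbf{1}, 76 (1962).

\end{thebibliography}

\end{document}
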